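\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\title{The Asymptotic Capacity of Quantum Private Information Retrieval with Classical and Quantum Byzantine Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much rate is lost in quantum $X$-secure $T$-colluding private information retrieval because a Byzantine server is quantum. A quantum Byzantine server may apply any operation to its qudits. A classical Byzantine server controls trusted hardware, and is confined to the gate set that the scheme gives it. For one-round schemes with $N$ entangled servers, we determine the capacity in the limit of many messages for any mixture of these two kinds and of unresponsive servers, at zero and at vanishing error. Classical Byzantine servers leave the superdense coding gain intact, whereas quantum ones can erode it. For $B\geq1$ and $N>X+T+2B$, a set of $B$ quantum Byzantine servers is strictly more harmful than $B$ classical ones exactly when $0<X+T<N/2$, and the ratio of the capacities can approach $2$. We then consider unsynchronized servers, which are honest except that their storage is wrong. At vanishing error, we find the best asymptotic rate of $N$-sum box schemes, nonlinear ones included, and show that non-Pauli encoders exceed it in explicit parameter ranges.
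\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor} lets a user obtain one of $K$ messages from $N$ servers while hiding which one. Its capacity, the largest number of message bits per downloaded bit, is found in \cite{c_pir}. If the index must be hidden from any $T$ servers and the messages from any $X$ servers, cross-subspace alignment (CSA) gives the rate $1-\frac{X+T}{N}$ \cite{csa}, which becomes $1-\frac{X+T+2B}{N}$ with $B$ Byzantine servers \cite{jafar_byzantine}. For $X=0$ the zero-error Byzantine capacity is determined in \cite{byzantine_tpir}; see \cite{sun_zhang} for recent work on coded storage. It is also observed in \cite{byzantine_tpir} that this capacity is unchanged if the faulty servers are merely unsynchronized \cite{fanti}, i.e., answer honestly from a wrong database. Classically, then, it does not matter which part of a server is corrupted.

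In quantum PIR (QPIR) \cite{qpir}, the servers share entanglement and answer with qudits. This can double the rate, an effect known as the superdense coding gain \cite{qtpir}. The standard way to obtain it is the $N$-sum box \cite{nsumbox}, in which the servers apply Pauli operators to a stabilizer state. Nomeir, Aytekin and Ulukus \cite{source} study Byzantine servers in this setting. They achieve $2(1-\frac{X+T+2B}{N})$ when $X+T\geq N/2$, and $\max\{1-\frac{4B}{N},1-\frac{X+T+2B}{N}\}$ otherwise. Lu and Jafar \cite{lu_jafar} obtain these rates independently, and also treat coded storage and unresponsive servers. Symmetric privacy and eavesdroppers are added in \cite{alliance}. These works give achievable rates.

A central point of \cite{source} is that a quantum server has more ways to misbehave than a classical one: besides feeding false classical inputs to its encoder, it can replace the encoder. However, the rates of \cite{source} are the same for both behaviors. In that scheme false inputs already produce every Pauli error, and Pauli errors span all errors. This leaves open whether the additional capability costs anything when the scheme is chosen optimally.

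In this paper, we show that it does, and we compute the cost as $K\to\infty$. We let the designer choose the gates available at each server, and call a Byzantine server classical if it is confined to them. Our main result is the asymptotic capacity for any mixture of classical Byzantine, quantum Byzantine and unresponsive servers. The scheme gives each server all $\mathsf X$ gates but only a subspace of the $\mathsf Z$ gates, and this subspace varies polynomially with the server. The converse covers every gate set, shared state and storage code.

Unsynchronized servers turn out to be different again. A sumset inequality shows that $N$-sum box schemes asymptotically gain nothing from the weakness of this adversary. Yet a gain is possible, because small non-Pauli rotations applied by servers that agree add up coherently, while a server that disagrees causes only a second-order loss. We thus obtain a QPIR problem in which every $N$-sum box scheme is strictly suboptimal for large $K$. We know of no earlier example.

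\section{Problem Formulation}
Logarithms are in base $2$, $H(\cdot)$ is the von Neumann entropy, and all alphabets and dimensions are finite. We write $M=X+T$.

The messages $W_1,\ldots,W_K$ are independent and uniform, with $H(W_k)=L\geq1$. Server $n$ holds classical storage $S_n$, where
\begin{align}\label{security}
I(W_{[K]};S_{\mc X})=0,\qquad |\mc X|\leq X.
\end{align}
To retrieve $W_\theta$, the user sends classical queries $Q^{[\theta]}_{[N]}$, independent of the messages and the storage. For $|\mc T|\leq T$, the distribution of $Q^{[\theta]}_{\mc T}$ must not depend on $\theta$. The servers may hold correlated coins $Z_{[N]}$, independent of all of the above, and they share a fixed state $\rho$ on $\mc A_1\otimes\cdots\otimes\mc A_N$.

An honest server applies a quantum operation $Enc_n(S_n,Q_n^{[\theta]},Z_n)$ from $\mc A_n$ to itself and sends $\mc A_n$. The user makes a measurement that depends on $\theta$, on the queries and on who responded. The rate is
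\begin{align}
R=\frac LD,\qquad D=\sum_{n=1}^N\log\dim\mc A_n .
\end{align}
We do not require the undesired messages to be hidden from the user.

\begin{definition}[Gate set]
A scheme specifies for each server a compact group $\mc G_n$ of unitaries on $\mc A_n$, such that the Kraus operators of all encoders of that server lie in $\spn(\mc G_n)$.
\end{definition}

This does not restrict the encoders, since $\mc G_n$ may be the full unitary group. A smaller group, however, leaves less room for misuse.

\begin{definition}[Faulty servers]
An \emph{unresponsive} server sends nothing. A \emph{quantum Byzantine} server applies any operation to $\mc A_n$. A \emph{classical Byzantine} server applies any operation with Kraus operators in $\spn(\mc G_n)$. An \emph{unsynchronized} server applies $Enc_n(S_n',Q_n^{[\theta]},Z_n)$ for an arbitrary storage value $S_n'$.
\end{definition}

A classical Byzantine server models a compromised controller attached to trusted quantum hardware. In particular, it can run any sequence of its gates. Byzantine servers may act jointly, with Kraus operators in the tensor product of the operator spaces allowed to each of them.

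The faulty sets are disjoint and fixed in advance, and the user learns only the unresponsive one. The adversary knows $\theta$, all messages, all storage, all queries, and the coins of the faulty servers. The error probability is averaged over the messages, storage, queries and coins, and is maximized over $\theta$, the faulty sets and the attack.

The zero-error capacity $C_0$ is the supremum of the rates of schemes that never err. The vanishing-error capacity $C_\epsilon$ is the supremum of the limiting rates of sequences of schemes whose error probability tends to $0$. An empty supremum is $0$. The \emph{asymptotic} capacities are the limits as $K\to\infty$.

As in \cite{source}, $\mathsf X(x)\ket j=\ket{j+x}$ and $\mathsf Z(z)\ket j=e^{2\pi i\tr(zj)/p}\ket j$ over a field $\F_q$ of characteristic $p$. Vector arguments denote tensor products.

\begin{definition}[$N$-sum box scheme]
In an $N$-sum box scheme, each $\mc A_n$ consists of any number of qudits over $\F_q$, $\rho$ is a pure stabilizer state, and each encoder applies a Pauli operator. This operator may be an arbitrary function of $(S_n,Q_n^{[\theta]},Z_n)$.
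\end{definition}

\section{Main Results}
For integers $E,F\geq0$ with $N>M+E+F$, let
\begin{align}
\Phi(E,F)&=\gamma(E)\,\frac{N-M-E-F}{N},\\
\gamma(E)&=\min\left\{2,\max\left\{1,\frac{N-2E}{N-M-E}\right\}\right\}.
\end{align}
Let $\Phi(E,F)=0$ if $N\leq M+E+F$.

\begin{theorem}\label{thm_zero}
Suppose that at most $B_q$ servers are quantum Byzantine, at most $B_c$ are classical Byzantine, and at most $U$ are unresponsive. Let $E=U+2B_q$ and $F=2B_c$. Then, for every $K$,
\begin{align}
\Phi(E,F)\leq C_0\leq\Phi(E,F)+\frac1K .
\end{align}
\end{theorem}

\begin{theorem}\label{thm_eps}
In the same setting, let $E=U+B_q$ and $F=B_c$. If $N>X+2(B_q+B_c)+U$, then for every $K$,
\begin{align}
\Phi(E,F)\leq C_\epsilon\leq\Phi(E,F)+\frac1K .
\end{align}
Otherwise, $C_\epsilon=0$.
\end{theorem}

The second factor of $\Phi$ is the rate of the classical CSA scheme, so $\gamma$ is the superdense coding gain. It depends on the unresponsive and quantum Byzantine servers, but not on the classical Byzantine ones.

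\begin{corollary}\label{cor}
Let $U=0$, $B\geq1$ and $N>M+2B$. With $B$ classical Byzantine servers, the asymptotic zero-error capacity is
\begin{align}
\frac{N-M-2B}{\max\{N-M,\,N/2\}}.
\end{align}
With $B$ quantum Byzantine servers, it is the rate $\Phi(2B,0)$ of \cite{source}. The former is strictly larger if $0<M<N/2$, and the two are equal otherwise. The same comparison holds at vanishing error.
\end{corollary}

\begin{Proof}
We have $\gamma=1$ if $M=0$, and $\gamma=2$ if $M\geq N/2$. For $0<M<N/2$ and $E>0$, the value $\gamma(0)=\frac N{N-M}$ exceeds both $1$ and $\frac{N-2E}{N-M-E}$.
\end{Proof}

For example, $N=4B+1$ and $M=2B$ give the zero-error values $\frac1{2B+1}$ and $\frac1{4B+1}$, whose ratio tends to $2$.

\begin{theorem}\label{thm_unsync}
Suppose that at most $B\geq1$ servers are unsynchronized, that there are no other faults, and that $N>\max\{M+B,X+2B\}$. Let $\beta=B/N$. The following hold at vanishing error, for every $K$.
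\begin{enumerate}
\item The supremum of the rates of $N$-sum box schemes lies between $\Phi(0,B)$ and $\Phi(0,B)+1/K$. If $M\geq N/2$, so does $C_\epsilon$.
\item If $N\geq10$, then
\begin{align}\label{rate_teams}
C_\epsilon\geq1-0.95\beta-0.45\beta^2-1.9\frac MN .
\end{align}
This exceeds $1-\beta$, and hence $\Phi(0,B)$, when $B(1-9\beta)>38M$.
\item If $X=0$, $T=1$, and $N\geq20B$ is even, then
\begin{align}\label{rate_halves}
C_\epsilon\geq1-\beta-\frac{2\pi^2\beta^2}{N}>\Phi(0,B).
\end{align}
\end{enumerate}
\end{theorem}

\begin{remark}
Take $N=20$, $X=0$, $T=1$ and one faulty server. The asymptotic vanishing-error capacity is $0.9$ if this server is quantum Byzantine, $18/19<0.9474$ if it is classical Byzantine, and more than $0.9475$ if it is unsynchronized. The gains in Theorem~\ref{thm_unsync} are numerically small and have not been optimized. The exact capacity with unsynchronized servers remains open for $M<N/2$.
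\end{remark}

\section{Achievable Scheme}\label{scheme}
Fix $E,F$ with $N>M+E+F$, and put
\begin{align}\label{ab}
b=N-M-E,\qquad a=\min\{b,\max\{0,M-E\}\}.
\end{align}
Then $\gamma(E)=(a+b)/b$. We retrieve $a+b$ instances of the classical scheme, each with $\lambda=b-F$ symbols, using $b$ qudits per server. The rate is $\frac{(a+b)(b-F)}{Nb}=\Phi(E,F)$. Let $q\geq2N$ be a power of $2$.

We first recall one classical instance \cite{csa,jafar_byzantine}. Choose distinct $f_1,\ldots,f_\lambda,\alpha_1,\ldots,\alpha_N\in\F_q$. For $i\in[\lambda]$, the share and the query attached to an evaluation point $\alpha$ are
\begin{align}
&W_{\cdot,i}+\sum_{j=1}^X(f_i-\alpha)^jR_{ij},\\
&\frac1{f_i-\alpha}\Big(e_\theta+\sum_{j=1}^T(f_i-\alpha)^jR'_{ij}\Big).
\end{align}
Here $W_{\cdot,i}\in\F_q^K$ lists the $i$th symbols of the messages, $e_\theta$ is the $\theta$th unit vector, and $R_{ij},R'_{ij}\in\F_q^K$ are independent and uniform. The shares at any $X$ points are independent of the messages, and the queries at any $T$ points are independent of $\theta$. The inner product of share and query, summed over $i$, is
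\begin{align}\label{csa_word}
c(\alpha)=\sum_{i=1}^\lambda\frac{W_{\theta,i}}{f_i-\alpha}+J(\alpha),
\end{align}
where $J$ is a polynomial of degree less than $M$. We call any function of this form a \emph{CSA word}, and say that it carries its $\lambda$ numerators. Clearing denominators gives a polynomial of degree less than $\lambda+M$. Hence a CSA word that vanishes at $\lambda+M$ points carries zero.

The next lemma determines which $\mathsf Z$ gates each server receives. Let $\F_q[\xi]^b_{<a}$ be the space of vectors of $b$ polynomials of degree less than $a$.

\begin{lemma}\label{reshape}
For $1\leq a\leq b<q$, there is an $a\times b$ polynomial matrix $\Lambda(\xi)$ such that $r\mapsto\Lambda r$ is a bijection from $\F_q[\xi]^b_{<a}$ onto $\F_q[\xi]^a_{<b}$.
\end{lemma}

\begin{Proof}
Let $\zeta$ be a primitive element, and write $\prod_{l=1}^{b-a}(\xi-\zeta^l)=\sum_lg_l\xi^l$, with $g_l=0$ unless $0\leq l\leq b-a$. Consider $\Gamma=(g_{j-i})$, where $0\leq i<a$ and $0\leq j<b$. Its rows are a basis for the polynomials of degree less than $b$ that vanish at $\zeta,\ldots,\zeta^{b-a}$. This code has the Vandermonde parity-check matrix $(\zeta^{lj})$, so it is maximum distance separable, and any $a$ columns of $\Gamma$ are independent.

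Set $\Lambda_{ij}=g_{j-i}\xi^{j-i}$. The entries have degree at most $b-a$, so the map takes values in $\F_q[\xi]^a_{<b}$. Suppose $\Lambda r=0$, where $r_j=\sum_{s=0}^{a-1}r_{j,s}\xi^s$. Multiplying row $i$ by $\xi^i$ and taking the coefficient of $\xi^d$ gives
\begin{align}
\sum_{j:\,0\leq d-j<a}\Gamma_{ij}\,r_{j,d-j}=0\qquad\text{for all }i,d.
\end{align}
For each $d$, at most $a$ columns occur, so all coefficients of $r$ vanish. Thus the map is injective, and both spaces have dimension $ab$.
\end{Proof}

As in \cite{lu_jafar}, the shared state is built from the code that contains the interference. Let $\mc V\subseteq\F_q^{Nb}$ consist of the vectors $(P(\alpha_1),\ldots,P(\alpha_N))$ with $P\in\F_q[\xi]^b_{<M}$, and let
\begin{align}
\ket\psi=|\mc V|^{-1/2}\sum_{v\in\mc V}\ket v .
\end{align}
The \emph{syndrome} of $(x,z)\in\F_q^{Nb}\times\F_q^{Nb}$ consists of the coset $x+\mc V$ and the functional $v\mapsto z^tv$ on $\mc V$. Two states of the form $\mathsf X(x)\mathsf Z(z)\ket\psi$ agree up to a phase if their syndromes agree, and are orthogonal otherwise. The user can therefore measure the syndrome.

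Define
\begin{align}
\Lambda_n=\mu_n\Lambda(\alpha_n)^t,\qquad \mu_n=\prod_{m\neq n}(\alpha_n-\alpha_m)^{-1}.
\end{align}
The gate set $\mc G_n$ consists, up to phases, of the operators
\begin{align}\label{gates}
\mathsf X(x_n)\mathsf Z(\Lambda_ny_n),\qquad x_n\in\F_q^b,\ y_n\in\F_q^a.
\end{align}
If $a=0$, there are no $\mathsf Z$ gates. An honest server applies \eqref{gates}, taking for $x_n$ the values at $\alpha_n$ of the first $b$ CSA words, and for $y_n$ those of the other $a$. The instances use independent randomness, so security and privacy are inherited from the classical scheme.

Say that $(x,z)$ \emph{fits} $(w,\mc E,\mc F)$ if two conditions hold. First, $z_n=\Lambda_ny_n$ for some $y_n$, for each $n\notin\mc E$. Second, outside $\mc E\cup\mc F$ the pairs $(x_n,y_n)$ are the values of $a+b$ CSA words that together carry $w$.

\begin{lemma}\label{unique}
Let $|\mc E|\leq E$ and $|\mc F|\leq F$. If $(x,z)$ fits $(w,\mc E,\mc F)$ and has zero syndrome, then $w=0$.
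\end{lemma}

\begin{Proof}
Enlarge $\mc E$ to size $E$. At least $N-E-F=\lambda+M$ servers lie outside $\mc E\cup\mc F$. Since $x\in\mc V$, each of the first $b$ words agrees on these servers with a polynomial of degree less than $M$. Subtracting this polynomial shows that the word carries zero.

Now let $a>0$, so that $E+a\leq M$. Apply the vanishing functional to $P(\xi)=r(\xi)\prod_{m\in\mc E}(\xi-\alpha_m)$, where $r\in\F_q[\xi]^b_{<a}$. The terms with $n\in\mc E$ drop out, leaving
\begin{align}\label{checks}
\sum_{n\notin\mc E}\frac{y_n^t\,(\Lambda r)(\alpha_n)}{\prod_{m\notin\mc E,\,m\neq n}(\alpha_n-\alpha_m)}=0.
\end{align}
By Lemma~\ref{reshape}, $\Lambda r$ ranges over all of $\F_q[\xi]^a_{<b}$. Thus \eqref{checks} imposes on each component of $(y_n)_{n\notin\mc E}$ all parity checks of the Reed--Solomon code of length $N-E$ and dimension $N-E-b=M$. Each of the other $a$ words therefore also agrees with a polynomial of degree less than $M$ outside $\mc E\cup\mc F$, and carries zero.
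\end{Proof}

It remains to handle general attacks, for which we discretize errors as in \cite{source,lu_jafar}. Let $\mc U,\mc B_q,\mc B_c$ be the faulty sets. The user replaces the missing qudits by $\ket0$. Every Kraus operator of the resulting evolution is a linear combination of Pauli operators that fit $(W_\theta,\mc U\cup\mc B_q,\mc B_c)$. Hence the measured syndrome is always that of such a pair.

The user searches for a message $w'$ and sets $\mc B_q',\mc B_c'$ of the allowed sizes such that some pair fitting $(w',\mc U\cup\mc B_q',\mc B_c')$ has the measured syndrome. The difference of the two pairs has zero syndrome and fits
\begin{align}\label{difference}
(W_\theta-w',\ \mc U\cup\mc B_q\cup\mc B_q',\ \mc B_c\cup\mc B_c').
\end{align}
With $E=U+2B_q$ and $F=2B_c$, Lemma~\ref{unique} gives $w'=W_\theta$. This proves the lower bound in Theorem~\ref{thm_zero}.

\section{Converse}\label{converse}
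Consider an arbitrary scheme, run with $\theta=k$, and let
\begin{align}
Y_k=(Q^{[k]}_{[N]},Z_{[N]},W_{[k-1]}).
\end{align}
Write $\mc A^{\mc M}$ for the joint system of all $N$ servers when those in $\mc M$ have encoded honestly and the others have done nothing. Let $\eta_k(\mc M)=I(W_k;\mc A^{\mc M}|Y_k)$. The following lemma adapts the induction over messages of \cite{c_pir,csa}.

\begin{lemma}\label{leak}
If $|\mc M|\leq M$, then $\sum_{k=1}^K\eta_k(\mc M)\leq D$.
\end{lemma}

\begin{Proof}
Partition $\mc M$ into $\mc X$ and $\mc T$, with $|\mc X|\leq X$ and $|\mc T|\leq T$. Then
\begin{align}
\eta_k(\mc M)&\leq I(W_k;\mc A^{\mc M}|S_{\mc X},Y_k)\\
&\leq I(W_k;\mc A^{\mc T}|S_{\mc X},Y_k)\\
&=I(W_k;\mc A^{\mc T}|S_{\mc X},Q_{\mc T}^{[k]},Z_{[N]},W_{[k-1]}).\label{tele}
\end{align}
The first step uses $I(W_k;S_{\mc X}|Y_k)=0$, which follows from \eqref{security}. The second is data processing, since the conditioning determines the encoders of $\mc X$. The third holds because the queries are independent of the data and coins, and affect $\mc A^{\mc T}$ only through $Q_{\mc T}^{[k]}$.

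By privacy, the joint state of $W_{[K]}$, $S_{\mc X}$, $Q^{[k]}_{\mc T}$, $Z_{[N]}$ and $\mc A^{\mc T}$ is the same for every $k$. By the chain rule, \eqref{tele} sums to $I(W_{[K]};\mc A^{\mc T}|S_{\mc X},Q^{[1]}_{\mc T},Z_{[N]})\leq D$.
\end{Proof}

To \emph{twirl} server $n$ is to apply a Haar-random element of $\mc G_n$. A twirl erases the encoder that precedes it. Indeed, a twirled observable $O$ commutes with $\spn(\mc G_n)$, so $\sum_jV_j^\dagger OV_j=O$ for the Kraus operators $V_j$ of any encoder of server $n$.

For disjoint $\mc E,\mc F$, let $\mc A(\mc E,\mc F)$ be the honest answers with $\mc E$ discarded and each server in $\mc F$ twirled independently. Let $\mc M$ be the complement of $\mc E\cup\mc F$. Discarding also erases the encoders, so $\mc A(\mc E,\mc F)$ can be produced from $\mc A^{\mc M}$. Hence
\begin{align}\label{erased}
I(W_k;\mc A(\mc E,\mc F)|Y_k)\leq\eta_k(\mc M).
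\end{align}

The next proof combines two entropy arguments. One concerns the entropy produced by a twirl, known as asymmetry \cite{vaccaro}. The other is the averaging used in entropic proofs of quantum Singleton bounds \cite{ghw}.

\begin{lemma}\label{bound}
Suppose that $L'\leq I(W_k;\mc A(\mc E,\mc F)|Y_k)$ for every $k$ and all disjoint $\mc E,\mc F$ with $|\mc E|\leq E$ and $|\mc F|\leq F$. Then $L'/D\leq\Phi(E,F)+1/K$.
\end{lemma}

\begin{Proof}
If $N\leq M+E+F$, choose $\mc E,\mc F$ that leave at most $M$ servers, and apply \eqref{erased} and Lemma~\ref{leak}.

Otherwise, take $a,b$ from \eqref{ab}, fix $k$, and order the servers uniformly at random. Let $\mc E$ be the first $E$ servers, $\mc F_j$ the next $j$ for $0\leq j\leq b$, and $\mc M$ the last $M$. Define
\begin{align}
\varphi(j)=\Ex\,H(\mc A(\mc E,\mc F_j)|W_k,Y_k).
\end{align}
Let $h(s)$ be the average, over sets of $s$ servers, of the entropy of their honest answers given $(W_k,Y_k)$.

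Twirling does not decrease entropy. Together with \eqref{erased}, this gives
\begin{align}
H(\mc A(\mc E,\mc F_F)|Y_k)&\leq H(\mc A(\mc E,\mc F_b)|Y_k)\nonumber\\
&\leq H(\mc A(\mc E,\mc F_b)|W_k,Y_k)+\eta_k(\mc M).
\end{align}
By the hypothesis, it follows that
\begin{align}\label{step1}
L'\leq\varphi(b)-\varphi(F)+\Ex\,\eta_k(\mc M).
\end{align}

The entropy added to a state $\sigma$ by twirling server $n$ is the Holevo information of the ensemble $\{G\sigma G^\dagger:G\in\mc G_n\}$. A twirl of another server commutes with these $G$, so by data processing it cannot increase this quantity. As the order is uniformly random, $\varphi$ is concave. Therefore
\begin{align}\label{step2}
\varphi(b)-\varphi(F)\leq\frac{b-F}{b}\big(\varphi(b)-\varphi(0)\big).
\end{align}

We have $\varphi(0)=h(N-E)$, and subadditivity gives $\varphi(b)\leq h(M)+bD/N$. Let $s=N-E-a$. We claim that $h(M)\leq h(s)$. If $a=b$, then $s=M$. If $a<b$, then $s>M$ and $s+M\leq N$. In that case, choose random disjoint sets of answers $\mc P_1,\mc P_2,\mc P_3$ of sizes $M,M,s-M$. The claim follows by averaging the weak monotonicity inequality
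\begin{align}
H(\mc P_1)+H(\mc P_2)\leq H(\mc P_1\mc P_3)+H(\mc P_2\mc P_3),
\end{align}
applied for each value of $(W_k,Y_k)$. The Araki--Lieb inequality gives $h(s)\leq h(N-E)+aD/N$. Hence
\begin{align}\label{step3}
\varphi(b)-\varphi(0)\leq(a+b)\frac DN .
\end{align}
Combining \eqref{step1}, \eqref{step2} and \eqref{step3} yields $L'\leq\Phi(E,F)D+\Ex\,\eta_k(\mc M)$. Now average over $k$ and apply Lemma~\ref{leak}.
\end{Proof}

We verify the hypothesis for a zero-error scheme, with $L'=L$, $E=U+2B_q$ and $F=2B_c$, by the argument of Knill and Laflamme \cite{kl}. Partition $\mc E$ into $\mc U,\mc E_1,\mc E_2$, of sizes at most $U,B_q,B_q$, and partition $\mc F$ into $\mc F_1,\mc F_2$, of sizes at most $B_c$. Let $\mc G$ be the group of product unitaries whose factors are arbitrary on $\mc E$, belong to $\mc G_n$ on $\mc F$, and are trivial elsewhere. Each $G\in\mc G$ equals $G_2^\dagger G_1$, where $G_1\in\mc G$ acts on $\mc U\cup\mc E_1\cup\mc F_1$ and $G_2\in\mc G$ acts on $\mc E_2\cup\mc F_2$.

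Fix a value of $Y_k$, and let $\rho_w$ be the state of the honest answers given $W_k=w$. When $\mc U$ is unresponsive, honest encoding followed by $G_1$, or by $G_2$, is an allowed attack. So one and the same measurement returns $w$ with certainty on $G_1\rho_wG_1^\dagger$, and $w'$ with certainty on $G_2\rho_{w'}G_2^\dagger$. For $w\neq w'$, this gives
\begin{align}
\tr(G\rho_wG^\dagger\rho_{w'})=0,\qquad G\in\mc G .
\end{align}
The Haar averages of the states $\rho_w$ over $\mc G$ are therefore mutually orthogonal. These averages are the states of $\mc A(\mc E,\mc F)$, tensored with a maximally mixed state. Thus $I(W_k;\mc A(\mc E,\mc F)|Y_k)=L$, and Lemma~\ref{bound} completes the proof of Theorem~\ref{thm_zero}.

\section{Generalization to Vanishing Error}
We now prove Theorem~\ref{thm_eps}. Let $B=B_q+B_c$, $E=U+B_q$ and $F=B_c$.

For the upper bound, let the quantum Byzantine servers send a fixed state, and let the classical ones twirl. The user then holds $\mc A(\mc E,\mc F)$. If the error probability is $\epsilon\leq1/2$, Fano's inequality and data processing give the hypothesis of Lemma~\ref{bound} with
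\begin{align}\label{fano}
L'=(1-\epsilon)L-h_2(\epsilon),
\end{align}
where $h_2$ is the binary entropy. Since $L\geq1$, we have $L'/L\to1$ as $\epsilon\to0$.

If $N\leq X+2B+U$, partition the servers into $\mc X,\mc B_1,\mc B_2,\mc U$, of sizes at most $X,B,B,U$. Draw two copies $(W,S)$ and $(W',S')$ of the messages and storage, conditionally independent given $S_{\mc X}=S'_{\mc X}$. By \eqref{security}, $W$ and $W'$ are independent. Let $\mc U$ be silent, let $\mc B_1$ encode from $S'$, and let the others encode from $S$. This is an attack by $\mc B_1$ on $W$, and equally an attack by $\mc B_2$ on $W'$. Hence $2\epsilon\geq\Pr(W_\theta\neq W'_\theta)\geq1/2$, so $C_\epsilon=0$.

For the lower bound, we produce a short list and select from it with a hash, following Wang, Sun and Skoglund \cite{wss}. Because the storage is $X$-secure, the hash has to be computed on shares.

\begin{lemma}\label{list}
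Let $N>X+2B+U$, where at most $U$ servers are unresponsive and at most $B$ are otherwise faulty. Suppose that a family of schemes without coins, of fixed rate $R$ and with $L\to\infty$, gives the user a list of bounded size that contains $W_\theta$ with probability at least $1-\delta$. Then appending classical symbols to the answers gives schemes of rate $R-o(1)$ and error probability at most $\delta+o(1)$.
\end{lemma}

\begin{Proof}
Let $m=\lceil\sqrt L\rceil$, large enough that $2^m>N$. Represent messages injectively by polynomials of degree less than $m$ over $\F_{2^m}$, with $P_k$ representing $W_k$. Add to the storage an independent degree-$X$ Shamir sharing of every coefficient. This preserves \eqref{security}.

Each set $\mc H$ of $X+B+1$ servers shares an independent uniform coin $r_{\mc H}\in\F_{2^m}$. Each member sends $r_{\mc H}$ and its share of $P_k(r_{\mc H})$ for every $k$, by applying $\mathsf X$ gates to additional qudits in the state $\ket0$. For fixed $N$ and $K$, this costs $O(\sqrt L)$.

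The user accepts $\mc H$ if all its members respond, report the same coin, and give shares of $P_\theta(r_{\mc H})$ that lie on a polynomial of degree at most $X$. An accepted set has at least $X+1$ honest members, so it yields the true pair $(r_{\mc H},P_\theta(r_{\mc H}))$. The user outputs a list entry that matches all accepted pairs.

Since $N-U-B\geq X+B+1$, some $\mc H$ has no faulty member, and it is accepted. Its coin affects neither the attack nor the original answers, so it is independent of the list and $W_\theta$. Each wrong entry therefore matches with probability at most $m2^{-m}$.
\end{Proof}

Now repeat the scheme of Section~\ref{scheme} many times, with $E=U+B_q$ and $F=B_c$. By Lemma~\ref{unique} and \eqref{difference}, each guess of $(\mc B_q,\mc B_c)$ is compatible with at most one message, and the correct guess is compatible with $W_\theta$. This gives a list of size at most $3^N$. Lemma~\ref{list} completes the proof of Theorem~\ref{thm_eps}.

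\section{Unsynchronized Servers}
We prove the three parts of Theorem~\ref{thm_unsync} in turn.

\subsection{The Limit of the $N$-Sum Box}
An unsynchronized server is a special classical Byzantine server, and the scheme of Theorem~\ref{thm_eps} is an $N$-sum box scheme. It achieves
\begin{align}\label{twoterms}
\Phi(0,B)=\min\left\{\frac{2(N-M-B)}N,\ 1-\frac B{N-M}\right\}.
\end{align}

For the upper bounds, choose disjoint sets $\mc M,\mc B$ of sizes $M,B$ uniformly at random, and take $L'$ from \eqref{fano}. First consider any scheme, and let the servers in $\mc B$ use fixed storage values. Given $Y_k$, the answers of $\mc M\cup\mc B$ can be produced from $\mc A^{\mc M}$. Each further answer adds at most $2\log\dim\mc A_n$ to the mutual information with $W_k$. Averaging over the sets and over $k$, Lemma~\ref{leak} gives
\begin{align}
\frac{L'}D\leq\frac{2(N-M-B)}N+\frac1K .
\end{align}
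This settles the case $M\geq N/2$.

For the second term of \eqref{twoterms}, we use the following inequality. Write $\mc S_{\mc J}=\sum_{n\in\mc J}\mc S_n$ for a sumset.

\begin{lemma}[Theorem 1.2 in \cite{gmr}]\label{sumset}
For finite nonempty subsets $\mc S_n$ of an abelian group, and $|\mc J|\geq2$,
\begin{align}
|\mc S_{\mc J}|^{|\mc J|-1}\leq\prod_{n\in\mc J}|\mc S_{\mc J\setminus\{n\}}| .
\end{align}
\end{lemma}

In an $N$-sum box scheme, the received state is one of $2^D$ orthogonal states. It is indexed by a syndrome $y=\sum_ny_n$ in an abelian group of order $2^D$, where $y_n$ is the syndrome of the Pauli operator of server $n$. Given $Y_k$, let $\mc S_n$ be the set of values of $y_n$ as the storage of server $n$ varies.

Let the adversary make $\sum_{n\in\mc B}y_n$ uniform on $\mc S_{\mc B}$, independently of everything else given $Y_k$. Put $y_{\mc M}=\sum_{n\in\mc M}y_n$ and $\mc C=[N]\setminus\mc M$. Since $y-y_{\mc M}\in\mc S_{\mc C}$,
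\begin{align}
L'&\leq I(W_k;y_{\mc M}|Y_k)+I(W_k;y|y_{\mc M},Y_k)\nonumber\\
&\leq\eta_k(\mc M)+\Ex\big[\log|\mc S_{\mc C}|-\log|\mc S_{\mc B}|\big].
\end{align}
By Lemma~\ref{sumset}, the average of $\frac1j\log|\mc S_{\mc J}|$ over the $j$-subsets $\mc J$ of $\mc C$ is nonincreasing in $j$. So the average of $\log|\mc S_{\mc B}|$ over $\mc B\subseteq\mc C$ is at least $\frac B{N-M}\log|\mc S_{\mc C}|$. Since $\log|\mc S_{\mc C}|\leq D$, Lemma~\ref{leak} gives $L'/D\leq1-\frac B{N-M}+\frac1K$. This proves part 1.

\subsection{Coherent Addition}
Local phases add up on a Greenberger--Horne--Zeilinger (GHZ) state. This fact is used for distributed computation in \cite{bdht}, and is compared with majority voting for phase estimation in \cite{consensus}. Here we let $\kappa$ servers that hold the same symbol each apply a $\kappa$th root of the corresponding Pauli operator, up to a phase. For $u\in\F_2^m$, define
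\begin{align}
\mathsf R(u)=\sum_{z\in\F_2^m}\exp\Big(\frac{i\pi}{2\kappa}(-1)^{u\cdot z}\Big)\ket z\bra z .
\end{align}

\begin{lemma}\label{ghz}
Let one or more disjoint teams of $\kappa$ servers share one state $2^{-m/2}\sum_{z\in\F_2^m}\ket{z,\ldots,z}$. Each team has a symbol in $\F_2^m$. The $n$th of these servers applies $\mathsf X(x_n)\mathsf R(u_n)$, where $u_n$ is the symbol of its team for all but at most $s$ servers. Then the user can learn all differences $x_n-x_1$ with certainty, and can also obtain the sum of the team symbols with probability at least $1-\frac{\pi^2s^2}{2\kappa^2}$.
\end{lemma}

\begin{Proof}
The user subtracts the first register from the others. They now contain the differences $x_n-x_1$ and are decoupled from the first register.

Consider a team with symbol $u'$, and suppose that $(u_n-u')\cdot z=1$ for exactly $\nu'$ of its members. On the term indexed by $z$, this team contributes the phase
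\begin{align}
\exp\Big(\frac{i\pi(\kappa-2\nu')}{2\kappa}(-1)^{u'\cdot z}\Big)=i(-1)^{u'\cdot z}e^{\pm i\pi\nu'/\kappa}.
\end{align}
Let $u$ be the sum of the team symbols, and $\nu(z)$ the sum of the counts $\nu'$. Up to a global phase, the first register is in the state
\begin{align}
2^{-m/2}\sum_z(-1)^{u\cdot z}e^{i\phi(z)}\ket{z+x_1},
\end{align}
where $|\phi(z)|\leq\pi\nu(z)/\kappa$. A measurement in the Hadamard basis returns $u$ with probability $|\Ex\,e^{i\phi(z)}|^2$, where $z$ is uniform.

We have $\nu\leq s$ and $\Ex\,\nu\leq s/2$, so $\Ex\,\nu^2\leq s^2/2$. Hence $\Ex\cos\phi\geq1-\frac{\pi^2s^2}{4\kappa^2}$. The claim follows from $|\Ex\,e^{i\phi}|^2\geq2\,\Ex\cos\phi-1$.
\end{Proof}

In the two schemes below, $q$ is a sufficiently large power of $2$. We run $\ell$ independent copies of each classical code in parallel, so that a symbol lies in $\F_q^\ell\cong\F_2^m$.

\subsection{Teams of Ten}
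Let $R$ be the right side of \eqref{rate_teams}. We may assume $R>0$, and we fix $0<\delta<R$. Create $r$ blocks for each ordered tuple of ten distinct servers, and let $n_0$ be the total number of blocks. Each block has one GHZ state and forms one team, with $\kappa=10$. Thus $D=10n_0m$.

Each block is given ten new evaluation points. One is \emph{common} and is held by all ten members. The other nine are \emph{individual}, one for each member except the first. A server receives the share and the query at every point that it holds. By symmetry, each server holds $t=19n_0/N$ points. We use one CSA code on all $10n_0$ points, with security parameter $Xt$, privacy parameter $Tt$, and $\lambda=\lfloor10n_0(R-\delta)\rfloor$. The scheme is then $X$-secure and $T$-private, and any $\lambda+Mt$ correct values determine $W_\theta$.

In each block, apply Lemma~\ref{ghz} as follows. Every member takes for $u_n$ the value that it computes at the common point. The first member takes $x_1=0$, and each other member takes for $x_n$ its value at its individual point. Over all blocks, the user obtains at least $9n_0(1-\beta)$ correct individual values.

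The number $s$ of unsynchronized members of a uniformly chosen block satisfies
\begin{align}
\Ex\,s^2=\Ex\,s+\Ex\,s(s-1)\leq10\beta+90\beta^2 .
\end{align}
Condition on all classical inputs of the encoders. By Lemma~\ref{ghz} and $\pi^2<10$, the expected total number of correct values is at least
\begin{align}
9n_0(1-\beta)+n_0(1-0.5\beta-4.5\beta^2)=10n_0R+Mt .
\end{align}
Under this conditioning, different blocks have independent outcomes. By Chebyshev's inequality, we can choose $r$, independently of $\ell$, so that at least $\lambda+Mt$ values are correct with probability at least $1-\delta$.

Decoding from every set of $\lambda+Mt$ points gives a list of size at most $2^{10n_0}$, which does not grow with $\ell$. Apply Lemma~\ref{list} with $\ell\to\infty$, and then let $\delta\to0$ and $r\to\infty$. This proves \eqref{rate_teams}. The inequality $R>1-\beta$ rearranges to $B(1-9\beta)>38M$, and \eqref{twoterms} gives $\Phi(0,B)\leq1-\beta$. This proves part 2.

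\subsection{Two Teams}
Let $X=0$ and $T=1$. Use $r$ blocks, each with one GHZ state on all $N$ servers, and split the servers into two teams of size $\kappa=N/2$. Thus $D=Nrm$. Each message has two parts.

The first part has $N-1-B$ symbols per block. It is retrieved by CSA, with $x_n=c(\alpha_n)$. Since $M=1$, adding a constant to \eqref{csa_word} does not change what the word carries. The differences $x_n-x_1$ therefore agree with a CSA word for the desired symbols at all synchronized servers. Any $N-B$ such values determine these symbols.

The second part has $\lambda'=\lfloor r(1-2\pi^2\beta^2-\delta)\rfloor$ symbols, for a small $\delta>0$. For message $k$, a Reed--Solomon code expands them to $w_{k,1},\ldots,w_{k,r}$. As in \cite{chor}, the user sends a uniform subset of $[K]$ to one team, and the same subset with the membership of $\theta$ flipped to the other. No single server learns anything about $\theta$. In block $j$, the symbol of a team is the sum of $w_{k,j}$ over its subset, so the two team symbols add up to $w_{\theta,j}$.

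By Lemma~\ref{ghz}, each block delivers $w_{\theta,j}$ with probability at least $1-2\pi^2\beta^2$, independently given the classical inputs. For large $r$, at least $\lambda'$ blocks succeed with probability at least $1-\delta$. Guessing the synchronized servers and the successful blocks gives a list of size at most $2^{N+r}$. By Lemma~\ref{list}, the rate approaches
\begin{align}
\frac{(N-1-B)+(1-2\pi^2\beta^2)}N=1-\beta-\frac{2\pi^2\beta^2}N .
\end{align}
Finally, $\Phi(0,B)=1-\beta-\frac\beta{N-1}$, and $2\pi^2\beta<1$ when $N\geq20B$. This proves \eqref{rate_halves} and completes the proof of Theorem~\ref{thm_unsync}.

\begin{thebibliography}{99}

\bibitem{chor}
B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan.
\newblock Private information retrieval.
\newblock {\em Jour. of the ACM}, 45(6):965--981, 1998.

\bibitem{c_pir}
H.~Sun and S.~A. Jafar.
\newblock The capacity of private information retrieval.
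\newblock {\em IEEE Trans. Info. Theory}, 63(7):4075--4088, 2017.

\bibitem{csa}
Z.~Jia, H.~Sun, and S.~A. Jafar.
\newblock Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval.
\newblock {\em IEEE Trans. Info. Theory}, 65(9):5783--5798, 2019.

\bibitem{jafar_byzantine}
Z.~Jia and S.~A. Jafar.
\newblock $X$-secure $T$-private information retrieval from MDS coded storage with Byzantine and unresponsive servers.
\newblock {\em IEEE Trans. Info. Theory}, 66(12):7427--7438, 2020.

\bibitem{byzantine_tpir}
K.~Banawan and S.~Ulukus.
\newblock The capacity of private information retrieval from Byzantine and colluding databases.
\newblock {\em IEEE Trans. Info. Theory}, 65(2):1206--1219, 2019.

\bibitem{sun_zhang}
R.~Sun and Y.~Zhang.
\newblock The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers.
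\newblock arXiv:2610.37412, 2026.

\bibitem{fanti}
G.~Fanti and K.~Ramchandran.
\newblock Efficient private information retrieval over unsynchronized databases.
\newblock {\em IEEE Jour. Sel. Topics Signal Process.}, 9(7), 2015.

\bibitem{qpir}
S.~Song and M.~Hayashi.
\newblock Capacity of quantum private information retrieval with multiple servers.
\newblock {\em IEEE Trans. Info. Theory}, 67(1):452--463, 2021.

\bibitem{qtpir}
S.~Song and M.~Hayashi.
\newblock Capacity of quantum private information retrieval with colluding servers.
\newblock {\em IEEE Trans. Info. Theory}, 67(8):5491--5508, 2021.

\bibitem{nsumbox}
M.~Allaix, Y.~Lu, Y.~Yao, T.~Pllaha, C.~Hollanti, and S.~A. Jafar.
\newblock $N$-sum box: An abstraction for linear computation over many-to-one quantum networks.
\newblock arXiv:2304.07561, 2023.

\bibitem{source}
M.~Nomeir, A.~Aytekin, and S.~Ulukus.
\newblock Quantum $X$-secure $B$-Byzantine $T$-colluding private information retrieval.
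\newblock arXiv:2401.17252, 2024.

\bibitem{lu_jafar}
Y.~Lu and S.~A. Jafar.
\newblock Quantum $X$-secure $T$-private information retrieval from MDS coded storage with unresponsive and Byzantine servers.
\newblock arXiv:2311.07829.

\bibitem{alliance}
M.~Nomeir, A.~Aytekin, and S.~Ulukus.
\newblock Byzantine-eavesdropper alliance: How to achieve symmetric privacy in quantum $X$-secure $B$-Byzantine $E$-eavesdropped $U$-unresponsive $T$-colluding PIR?
\newblock arXiv:2412.06728, 2024.

\bibitem{vaccaro}
J.~A. Vaccaro, F.~Anselmi, H.~M. Wiseman, and K.~Jacobs.
\newblock Tradeoff between extractable mechanical work, accessible entanglement, and ability to act as a reference system, under arbitrary superselection rules.
\newblock {\em Phys. Rev. A}, 77:032114, 2008.

\bibitem{ghw}
M.~Grassl, F.~Huber, and A.~Winter.
\newblock Entropic proofs of Singleton bounds for quantum error-correcting codes.
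\newblock {\em IEEE Trans. Info. Theory}, 68(6), 2022.

\bibitem{kl}
E.~Knill and R.~Laflamme.
\newblock Theory of quantum error-correcting codes.
\newblock {\em Phys. Rev. A}, 55:900--911, 1997.

\bibitem{wss}
Q.~Wang, H.~Sun, and M.~Skoglund.
\newblock The $\epsilon$-error capacity of symmetric PIR with Byzantine adversaries.
\newblock arXiv:1809.03988, 2018.

\bibitem{gmr}
K.~Gyarmati, M.~Matolcsi, and I.~Z. Ruzsa.
\newblock A superadditivity and submultiplicativity property for cardinalities of sumsets.
\newblock {\em Combinatorica}, 30(2), 2010. arXiv:0707.2707.

\bibitem{bdht}
H.~Buhrman, W.~van Dam, P.~H{\o}yer, and A.~Tapp.
\newblock Multiparty quantum communication complexity.
\newblock {\em Phys. Rev. A}, 60, 1999. arXiv:quant-ph/9710054.

\bibitem{consensus}
R.~Ruiz, A.~Luongo, S.~Ramos-Calderer, and J.~I. Latorre.
\newblock Coherent consensus for the estimation and classification of phases.
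\newblock arXiv:2610.09865, 2026.

\end{thebibliography}

\end{document}
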